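# Sharp Thresholds on the Number of Basis Functions for Exercising American-Style Options in a Brownian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the rule that exercises an option when its payoff exceeds the continuation value fitted by the regression method of Tsitsiklis and Van Roy. The state is a stationary Brownian motion on the $d$-dimensional torus, the interest rate is positive, there are $N$ exercise periods in a fixed time interval, and regressions are exact. The $K$ basis functions include the constant and are chosen before the payoff, which is bounded and has a Laplacian bounded below. We show that the loss of the rule, in the worst case over payoffs and tie-breaking, can be made to vanish as $N\to\infty$ if and only if $K$ grows faster than $1$ for $d=1$, faster than $\log N$ for $d=2$, and faster than $N^{(d-2)/4}$ for $d\ge3$. The lower bound holds for every such basis, and also for the method that uses a single regression over time-state pairs. Fourier features attain the threshold. With these features, the error in the fitted values is $O(K^{-1/d})$ for all $N$, and for large $N$ a small exercise tolerance gives a loss bound that does not depend on $N$.**

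## I. Introduction

A regression method for American-style options delivers both an estimate of the price and a rule for exercising. The rule is greedy: it stops when the payoff exceeds the fitted continuation value. Simulating it is the usual way to obtain a lower bound on the price. Since continuous exercise is approximated by a large number $N$ of exercise dates, one would like to know how the number $K$ of basis functions must grow with $N$ for the rule to remain good.

Tsitsiklis and Van Roy [18] proved that if the regressions use the distribution of the state process, the error in the fitted values is at most $\sqrt N\epsilon$, where $\epsilon$ bounds the best approximation error at each date. They also proposed a single regression over time-state pairs, intended for large $N$. Adding the value errors over dates bounds the loss of the greedy rule by $N^{3/2}\epsilon$. The infinite-horizon loss bounds in [17], [19] also deteriorate as the one-period discount factor approaches one. These results do not say how much of this dependence is real when the state is a diffusion.

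We answer this question for stationary Brownian motion on a torus, with exact regressions and with features that include the constant. The features must serve all bounded payoffs whose Laplacian is bounded below. The critical number of features is
$$
K^*(N)=\begin{cases}1,&d=1\\ \log N,&d=2\\ N^{(d-2)/4},&d\ge3.\end{cases}
$$
If $K=O(K^*(N))$, then for every choice of features some greedy rule loses a constant amount on some payoff, even though the fitted values are uniformly accurate. If $K/K^*(N)\to\infty$, Fourier features make the loss vanish for all payoffs in the class. By comparison, the bound $N^{3/2}\epsilon$ and the smoothing effect of one time step show that order $(N\log N)^{d/2}$ Fourier features suffice.

The exponent has a simple explanation. For large $N$, the payoff can exceed the fit only by a total mass of order $1/N$ on a typical date. A space of dimension $K$ cannot distinguish a uniform excess from one concentrated in $2K$ suitably placed pockets. The smoothness constraint allows these pockets to have width $w\approx(NK)^{-1/(d+2)}$. For $d\ge3$, Brownian motion finds them at rate $Kw^{d-2}$, which is of order one when $K\approx N^{(d-2)/4}$. Our upper bound shows that, against Fourier features, no payoff can hide its excess more effectively.

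Earlier analyses of regression methods [3], [6], [20] are mainly concerned with a fixed set of exercise dates. The lower bounds of Glasserman and Yu [8] relate $K$ to the number of simulated paths. Mostovyi [10] showed that regressions at early dates become ill-conditioned as $N$ grows, an effect that is absent from our stationary model. Stentoft [14] gave arguments and numerical evidence favoring the method of Longstaff and Schwartz [9] over value function regression. Closest in spirit, Baird [1] and Tallec *et al.* [15] observed that the gaps between action values vanish with the time step, so that approximation error can overwhelm a greedy decision. We know of no earlier result that determines the number of features at which this happens.

Several of our tools are borrowed. The lower bound uses a vertex-counting argument of the kind behind positive cubature [16] and rounding [2]. Its scaling is that of Brownian motion among many small obstacles [5], [11], [13]. The upper bound adapts Falk's comparison argument [7], the energy estimates used for penalized obstacle problems [4], and a positivity argument of Wiener (see [12]).

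Sections II and III describe the model and the algorithms. Section IV contains the lower bound, and Section V the upper bound that matches its threshold. Section VI analyzes exercise with a tolerance, and Section VII lists what remains open.

## II. Pricing and Exercising

Let $X_t$, $0\le t\le1$, be a standard Brownian motion on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $X_0$ uniformly distributed. Let $r>0$ be the interest rate, and set
$$
h=1/N,\qquad \alpha=e^{-rh},\qquad x_n=X_{nh}.
$$
Every $x_n$ is uniform. Integrals, the norm $\|\cdot\|$, and the inner product $\langle\cdot,\cdot\rangle$ refer to this distribution. The transition operator $P=e^{h\Delta/2}$ is self-adjoint. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $r$ and may change from line to line.

*Assumption 1:* The payoff $g$ belongs to the class $\mathcal G$ of continuous functions $\mathbb T^d\to[0,1]$ that satisfy $\Delta g\ge-1$ in the sense of distributions.

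Equivalently, $g(x)+\|x\|_2^2/(2d)$ is subharmonic on $\mathbb R^d$. The class is therefore closed under maxima, so it allows the convex kinks typical of option payoffs. It is also closed under $\alpha P$. For $F\in\mathcal G$ and a rotationally symmetric random vector $Y$, the mean value inequality gives
$$
E[F(x+Y)]\ge F(x)-\frac{E\|Y\|_2^2}{2d}. \tag{1}
$$
In particular,
$$
g-\alpha Pg\le\beta,\qquad\text{where }\beta=(r+\tfrac12)h. \tag{2}
$$

The exact value functions are given by
$$
J_N=g,\qquad Q_n=\alpha PJ_{n+1},\qquad J_n=\max(g,Q_n),
$$
and they all belong to $\mathcal G$. The price is $\int J_0$. The *loss* of a stopping time $\tau\le N$ is
$$
L(\tau)=\int J_0-E[\alpha^\tau g(x_\tau)].
$$

Let $f_n=J_n-Q_n=(g-Q_n)^+$. By (2),
$$
0\le f_n\le\beta,\qquad f_n\,(J_n-g)=0,\qquad \int(J_n-g)\le(N-n)\beta. \tag{3}
$$
For any date $p$ and $\sigma=\min(\tau,p)$, inequality (2) also gives
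$$
E[\alpha^\tau g(x_\tau)]\ge E[\alpha^\sigma g(x_\sigma)]-(N-p)\beta. \tag{4}
$$

## III. Approximations

### A. Features and Algorithms

A *feature space of size $K$* is a subspace $V\subset L^2(\mathbb T^d)$ that has dimension at most $K$ and contains the constants. Let $\Pi$ be the orthogonal projection onto $V$. The method of [18, Sec. V] computes
$$
\tilde J_N=g,\qquad \tilde Q_n=\alpha\Pi P\tilde J_{n+1},\qquad \tilde J_n=\max(g,\tilde Q_n). \tag{5}
$$
We study this idealized form. By [18, Theorem 2], it is the limit of the simulation-based algorithm as the number of paths grows.

In the *time-state method* of [18, Sec. VI], $V$ instead consists of functions on $\{0,\dots,N-1\}\times\mathbb T^d$. It again has dimension at most $K$ and contains the constants. The approximation is the unique $\tilde Q\in V$ such that
$$
\sum_{n=0}^{N-1}\langle\phi_n,\ \alpha P\tilde J_{n+1}-\tilde Q_n\rangle=0\qquad\text{for all }\phi\in V, \tag{6}
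$$
where $\tilde J_n$ is defined from $\tilde Q_n$ as in (5).

For an integer $\lambda\ge1$, let $V_\lambda$ be the space of real trigonometric polynomials with frequencies $\xi\in\mathbb Z^d$ satisfying $|\xi|\le\lambda$. Here and below, $|\xi|$ is the maximum norm. We call these *Fourier features*. Their number is $K=(2\lambda+1)^d$.

### B. Greedy Rules and Their Worst-Case Loss

A *greedy rule* stops if $g(x_n)>\tilde Q_n(x_n)$, continues if $g(x_n)<\tilde Q_n(x_n)$, and stops at $N$ at the latest. Ties may be broken in any way. For the algorithm (5), define
$$
L^*(K,N)=\inf_V\ \sup_{g\in\mathcal G}\ \sup_{\tau\text{ greedy}}L(\tau),
$$
where $V$ ranges over feature spaces of size $K$. Our bounds are expressed, for $1\le K\le N^{d/2}$, in terms of
$$
\Theta(K,N)=\begin{cases}K^{-2},&d=1\\ K^{-1}\log(2N/K),&d=2\\ (N^{d-2}/K^4)^{1/(d+2)},&d\ge3.\end{cases}
$$
In all three cases, $\Theta\ge cK^{-2/d}$. Moreover, as $N\to\infty$, we have $\Theta\to0$ if and only if $K/K^*(N)\to\infty$.

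## IV. The Shrinking of the Exercise Region

We first recall how slowly Brownian motion finds small sets.

*Lemma 1:* Suppose that $A$ is covered by $M$ cubes of side $2w$. For $t>w^2$, the probability that $X$ visits $A$ during $[0,t]$ is at most
$$
\frac{CMt}{I(t)},\qquad\text{where }I(t)=\int_{w^2}^ts^{-d/2}\,ds.
$$

*Proof:* Consider one cube, and the concentric cube $D$ of side $4w$. By stationarity, the expected time spent in $D$ during $[0,2t]$ is at most $2t(4w)^d$. Starting from any point of the smaller cube, the process is in $D$ after a time $s\ge w^2$ with probability at least $cw^ds^{-d/2}$. By the strong Markov property, the expected time in $D$ is therefore at least $cw^dI(t)$ times the probability of visiting the smaller cube by time $t$. Compare the two bounds and sum over the cubes. **Q.E.D.**

Suppose that $d\ge2$, that $M\le2K$, and that $w$ is of order $(NK)^{-1/(d+2)}$. Then $I(1)\ge c\log N$ for $d=2$, and $I(1)\ge cw^{2-d}$ for $d\ge3$, once $N$ is large. Hence
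$$
\Pr(X\text{ visits }A\text{ during }[0,1])\to0\qquad\text{if }K/K^*(N)\to0. \tag{7}
$$

### A. A Simple Example

Let $d\ge2$, and use Fourier features with $K/K^*(N)\to0$. Put $\ell=\lambda+1$ and
$$
g(x)=\frac12-\frac{\theta}{\ell^2}\sum_{i=1}^d\sin^2(\pi\ell x_i).
$$
The constant $\theta>0$ is small enough that $g\in\mathcal G$ and $d\theta\le(1-e^{-r/2})/4$.

Any function of $g$ has period $1/\ell$ in each coordinate, so $\Pi P$ replaces it by its mean. Thus each $\tilde Q_n$ is a constant $q_n$, and
$$
q_{N-1}=\alpha\int g,\qquad q_n=\alpha q_{n+1}+\alpha\int(g-q_{n+1})^+.
$$
Ties have probability zero.

Let $w=(NK)^{-1/(d+2)}$, so that $\ell w\to0$, and let $q^*=\frac12-C_1w^2$. The function $\frac12-g$ is comparable to the squared distance from the $\ell^d$ maximizers of $g$. For large $N$, it follows that
$$
\int(g-q^*)^+\ge cC_1^{1+d/2}\ell^dw^{d+2}\ge cC_1^{1+d/2}h.
$$
Fix $C_1$ large enough that $q_n\ge q_{n+1}+h$ whenever $q_{n+1}\le q^*$. The recursion is monotone, so once an iterate reaches $q^*$, all subsequent iterates stay above it. Since $q_{N-1}\ge\frac14-rh$, we have $q_n\ge q^*$ for all $n\le N/2$ when $N$ is large.

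During the first half of the contract, the rule therefore stops only in $\ell^d\le K$ cubes of side $O(w)$. By (7), it earns at most $e^{-r/2}/2+o(1)$. Immediate exercise earns at least $\frac12-d\theta$, so the loss stays bounded away from zero.

### B. Arbitrary Features

The example relied on symmetry. For general features, we place the pockets by solving a linear feasibility problem.

*Theorem 1:* There is a constant $c_*\in(0,1]$, depending only on $d$ and $r$, with the following property. Let $1\le K\le c_*N^{d/2}$, and consider either (5) or (6) with any feature space of size $K$. Then there is a smooth $g\in\mathcal G$, with first and second partial derivatives bounded by one, such that
$$
\max_n\sup_x|\tilde Q_n(x)-Q_n(x)|\le C(NK)^{-2/(d+2)},
$$
while the greedy rule $\tau$ that continues at ties satisfies
$$
L(\tau)\ge c\min\{1,\Theta(K,N)\}.
$$
If $d\ge2$ and $K/K^*(N)\to0$, then $\Pr(\tau<N)\to0$, and the rule earns a fraction $e^{-r}+o(1)$ of the price.

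*Proof:* Fix a smooth function $B\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. For an integer $\ell\ge3$ and $w=1/\ell$, let $B_z(x)=B((x-z)/w)$, where $z$ ranges over the grid of mesh $w$ in $\mathbb T^d$. Then $\sum_zB_z=1$ and $\int B_z=w^d$. We look for a payoff of the form
$$
g=\tfrac12+a,\qquad a=\sum_z\omega_zB_z,\qquad 0\le\omega_z\le c_0w^2. \tag{8}
$$
We fix $c_0\le\frac12$, depending only on $d$, so that all first and second partial derivatives of every such $a$ are bounded by $1/d$. Then $g\in\mathcal G$.

Let $\mu=(e^{rh}-1)/2$. This number is of order $h$ and satisfies $\alpha(\frac12+\mu)=\frac12$. Choose
$$
\ell=\left\lfloor(c_0K/\mu)^{1/(d+2)}\right\rfloor.
$$
If $c_*$ is small, then $N$ is large, $\ell\ge3$, and $w$ is of order $(NK)^{-1/(d+2)}$. The quantity $\varepsilon=Kw^d$ is of order $(K/N^{d/2})^{2/(d+2)}$, so it can be made as small as we wish by reducing $c_*$. In particular,
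$$
\mu\le c_0Kw^{d+2}\le c_0w^2. \tag{9}
$$

For algorithm (5), we impose on $\omega$ the equations
$$
\langle P\phi,\ a-\mu\rangle=0\qquad\text{for all }\phi\in V. \tag{10}
$$
For algorithm (6), we impose instead $\sum_n\langle P\phi_n,a-\mu\rangle=0$ for all $\phi\in V$. In either case there are at most $K$ independent equations. Together with the bounds in (8), they define a polytope, which by (9) contains the point $\omega_z\equiv\mu$.

Take a vertex of this polytope. At most $K$ of its coordinates lie strictly between their bounds. The equation for $\phi=1$ reads $w^d\sum_z\omega_z=\mu$. By (9), at most $\mu/(c_0w^{d+2})\le K$ coordinates are at the upper bound. Hence the set $A=\{a>0\}$ is covered by $2K$ cubes of side $2w$.

Equation (10) says that $\alpha\Pi Pg=\alpha(\frac12+\mu)=\frac12$. Since $\max(g,\frac12)=g$, backward induction gives $\tilde Q_n\equiv\frac12$ for every $n$. In the time-state case, the same constant solves (6). On the other hand, $\alpha/2\le Q_n\le\frac12+c_0w^2$, which together with (9) proves the first assertion.

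Before expiration, the rule $\tau$ stops only in $A$. The last assertion of the theorem now follows from (7), because $g\to\frac12$ uniformly.

To bound the loss in general, let $t=c_1\min\{1,\Theta\}$, with $c_1\le1$ to be chosen. Since $\Theta\ge cK^{-2/d}$, we have
$$
t/w^2\ge cc_1\varepsilon^{-2/d}.
$$
For any given $c_1$, we can make this ratio large by reducing $c_*$. Doing so, we obtain
$$
I(t)\ge\sqrt t\quad(d=1),\qquad I(t)\ge c\log(2N/K)\quad(d=2),\qquad I(t)\ge cw^{2-d}\quad(d\ge3),
$$
with $c$ independent of $c_1$. By Lemma 1, the probability of visiting $A$ by time $t$ is at most $C\sqrt{t/\Theta}$ for $d=1$, and at most $Ct/\Theta$ for $d\ge2$. We fix $c_1$ so that these bounds are at most $\frac12$.

With probability at least $\frac12$, we then have $\tau h\ge t$. The price is at least $\frac12$, and the rule earns at most $\frac12E[\alpha^\tau]+c_0w^2$. Therefore
$$
L(\tau)\ge\tfrac14(1-e^{-rt})-c_0w^2\ge ct,
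$$
provided that $c_*$ is small enough. **Q.E.D.**

The ties in this construction disappear if the payoff at expiration may differ slightly from the earlier payoffs. Let $\chi\ge0$ be smooth and vanish exactly on the closure of $A$. Pay $g-\eta\chi$ before expiration and $g$ at expiration, with $\eta>0$ arbitrarily small. Since $\max(g-\eta\chi,\frac12)=g$, the iterates are unchanged, and every greedy rule now stops early only in the closure of $A$.

## V. The Use of Fourier Features

From now on, we consider algorithm (5) with $V=V_\lambda$. The projection $\Pi$ then commutes with $P$. For $n<N$, let
$$
a_n=(g-\tilde Q_n)^+,\qquad b_n=\Pi a_n,\qquad u_n=a_n-b_n.
$$
Thus $\tilde J_n=\tilde Q_n+a_n$, and $u_n$ is the part of the excess payoff that the regression discards.

### A. The Fitted Values

We begin by showing that the fitted values do not deteriorate with $N$.

*Theorem 2:* For all $g\in\mathcal G$, $N\ge1$, and $\lambda\ge1$, we have
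$$
\max_n\|\tilde Q_n-Q_n\|\le C/\lambda,\qquad \sum_{n=0}^{N-1}\|a_n\|^2\le C(\lambda^{-2}+h).
$$

*Proof:* Fix a radial probability density $\kappa$ on $\mathbb R^d$, of Schwartz class, whose Fourier transform is supported in the unit ball. Let $S$ denote convolution with $\lambda^d\kappa(\lambda\,\cdot)$. This operator is positive and self-adjoint, commutes with $P$, and maps into $V_\lambda$.

By (1), there is a number $\delta$ of order $\lambda^{-2}$ such that $SF+\delta\ge F$ for all $F\in\mathcal G$. Since $S$ preserves integrals,
$$
\int(SF+\delta-F)=\delta,\qquad \int|SF-F|\le2\delta,\qquad \|SF+\delta-F\|^2\le C\delta. \tag{11}
$$
Define
$$
\psi_n=SJ_n+\delta,\qquad v_n=\psi_n-\alpha P\psi_{n+1}=Sf_n+(1-\alpha)\delta.
$$
Then $\psi_n\in V_\lambda$, $\psi_n\ge J_n\ge g$, and $0\le v_n\le Ch$. By (3) and (11),
$$
\langle J_n-g,Sf_n\rangle=\langle S(J_n-g)-(J_n-g),\,f_n\rangle\le4\beta\delta.
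$$
We also have $\langle\psi_n-J_n,v_n\rangle\le Ch\delta$ and $0\le J_n-g\le1$. Combining these facts gives
$$
\langle\psi_n-g,v_n\rangle\le Ch\delta. \tag{12}
$$

Let $e_n=\tilde J_n-\psi_n$ and $z_n=\tilde Q_n-\alpha P\psi_{n+1}$. Then
$$
z_n=\alpha P\Pi e_{n+1}\qquad\text{and}\qquad z_n=e_n+(v_n-a_n). \tag{13}
$$
Wherever $a_n>0$, we have $e_n=g-\psi_n\le0$, so $\langle e_n,a_n\rangle\le0$. Everywhere, $e_n\ge g-\psi_n$, so (12) gives $\langle e_n,v_n\rangle\ge-Ch\delta$. Expanding $\|z_n\|^2\le\|e_{n+1}\|^2$, we obtain
$$
\|e_n\|^2+\|v_n-a_n\|^2\le\|e_{n+1}\|^2+Ch\delta.
$$
By (11), $\|e_N\|^2\le C\delta$. Summing over dates yields
$$
\|e_n\|^2\le C\delta,\qquad \|z_n\|^2\le C\delta,\qquad \sum_n\|v_n-a_n\|^2\le C\delta. \tag{14}
$$
The first assertion follows from (11), (14), and the identity $\tilde Q_n-Q_n=z_n+\alpha P(\psi_{n+1}-J_{n+1})$. The second follows from (14) and $|v_n|\le Ch$. **Q.E.D.**

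### B. The Size of the Pockets

Assume from here on that $K=(2\lambda+1)^d\le N^{d/2}$, so that $h\le\lambda^{-2}$. By Theorem 2, one of the last $\lfloor N/\lambda^2\rfloor$ dates before expiration, which we call $p$, satisfies
$$
\|a_p\|^2\le Ch,\qquad (N-p)h\le\lambda^{-2}. \tag{15}
$$
The Fourier multiplier of $I-P^2$ is
$$
\gamma(\xi)=1-\exp(-4\pi^2h\|\xi\|_2^2)\ge c\min\{1,h|\xi|^2\}.
$$

The next lemma bounds both the low frequencies and the roughness of $a_n$.

*Lemma 2:* We have
$$
\sum_{n=1}^p\|b_n\|^2+\sum_{n=1}^p\sum_\xi\gamma(\xi)|\hat u_n(\xi)|^2\le Ch.
$$

*Proof:* For $n\le N-2$, the commutation of $\Pi$ and $P$ gives
$$
\tilde Q_n=\alpha P\tilde J_{n+1}-\alpha Pu_{n+1}. \tag{16}
$$
Since $\tilde J_{n+1}\ge g$, inequality (2) implies $g-\tilde Q_n\le\beta+\alpha Pu_{n+1}$. The function $u_{n+1}$ has mean zero, and therefore
$$
\|b_n\|^2+\|u_n\|^2=\|a_n\|^2\le\beta^2+\|Pu_{n+1}\|^2.
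$$
Sum over $n=0,\dots,p-1$ and add $\|a_p\|^2$ to both sides. This gives
$$
\sum_{n=1}^p\left(\|b_n\|^2+\|u_n\|^2-\|Pu_n\|^2\right)\le N\beta^2+\|a_p\|^2\le Ch.
$$
Parseval's identity completes the proof. **Q.E.D.**

Intermediate frequencies are controlled by the low ones, because $a_n$ is nonnegative.

*Lemma 3:* If $a\in L^2(\mathbb T^d)$ is nonnegative and $s\ge\lambda$, then
$$
\sum_{|\xi|\le s}|\hat a(\xi)|^2\le C(s/\lambda)^d\,\|\Pi a\|^2.
$$

*Proof:* Let $F\ge0$ be the Fejér kernel, with coefficients $\hat F(\xi)=\prod_i(1-|\xi_i|/(\lambda+1))^+$. For every $\zeta\in\mathbb Z^d$,
$$
\begin{aligned}
\sum_\xi\hat F(\xi-\zeta)|\hat a(\xi)|^2&=\iint a(x)a(y)F(x-y)e^{2\pi i\zeta\cdot(x-y)}\,dx\,dy\\
&\le\iint a(x)a(y)F(x-y)\,dx\,dy\le\|\Pi a\|^2.
\end{aligned}
$$
We have $\hat F\ge2^{-d}$ on the set $\{|\xi|\le\lambda/2\}$, and $C(s/\lambda)^d$ translates of this set cover $\{|\xi|\le s\}$. **Q.E.D.**

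### C. The Greedy Rule

*Theorem 3:* Use Fourier features with $K\le N^{d/2}$. For every $g\in\mathcal G$ and every greedy rule $\tau$, we have
$$
L(\tau)\le C\sqrt{\Theta(K,N)}.
$$

*Proof:* We first show that
$$
U:=\sum_{n=1}^p\sum_{|\xi|>\lambda}\frac{|\hat u_n(\xi)|^2}{\gamma(\xi)}\le C\Theta. \tag{17}
$$
Let $R=(N\lambda^d)^{1/(d+2)}$, so that $\lambda\le R\le\sqrt N$.

For $|\xi|>R$, we have $\gamma(\xi)\ge chR^2$. By Lemma 2, these frequencies contribute at most
$$
\frac{Ch}{(hR^2)^2}=\frac{CR^{d-2}}{\lambda^d}.
$$
The remaining frequencies lie in shells $s/2<|\xi|\le s$, where $s=2^j\lambda$, $j\ge1$, and $s<2R$. On such a shell, $\hat u_n=\hat a_n$ and $\gamma\ge chs^2$. By Lemmas 2 and 3, the shell contributes at most
$$
\frac{C(s/\lambda)^d}{hs^2}\sum_{n=1}^p\|b_n\|^2\le\frac{Cs^{d-2}}{\lambda^d}.
$$
The total is at most $C\lambda^{-2}$ for $d=1$, at most $C\lambda^{-2}(1+\log(R/\lambda))$ for $d=2$, and at most $CR^{d-2}\lambda^{-d}$ for $d\ge3$. Each of these is at most $C\Theta$, which proves (17).

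Next, let $\rho_n(x)=\Pr(\tau>n\mid x_n=x)$. By reversibility, $\Pr(\tau>n\mid x_{n+1})=(P\rho_n)(x_{n+1})$. Hence $0\le\rho_{n+1}\le P\rho_n$, and
$$
\sum_{n=0}^{p-1}\sum_\xi\gamma(\xi)|\hat\rho_n(\xi)|^2=\sum_{n=0}^{p-1}\left(\|\rho_n\|^2-\|P\rho_n\|^2\right)\le\|\rho_0\|^2\le1. \tag{18}
$$

Let $\sigma=\min(\tau,p)$. On the event $\{\tau>n\}$, we have $\tilde J_n(x_n)=\tilde Q_n(x_n)$. Telescoping and using (16), we get
$$
E[\alpha^\sigma\tilde J_\sigma(x_\sigma)]=\int\tilde J_0+\sum_{n=0}^{p-1}\alpha^{n+1}\langle\rho_n,Pu_{n+1}\rangle\ge\int\tilde J_0-\sqrt U.
$$
The last step is the Cauchy–Schwarz inequality, applied to the Fourier coefficients with (17) and (18).

If $\tau\le p$, then $\tilde J_\sigma(x_\sigma)=g(x_\sigma)$. Replacing $\tilde J_\sigma$ by $g$ on the left therefore costs at most $\int(\tilde J_p-g)$. Together with (4), this gives
$$
L(\tau)\le\int(J_0-\tilde J_0)+\sqrt U+\int(\tilde J_p-g)+(N-p)\beta.
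$$
By Theorem 2, (3), and (15), the terms other than $\sqrt U$ add up to at most $C/\lambda\le C\sqrt\Theta$. **Q.E.D.**

We can now state the main conclusion.

*Corollary 1:* For $1\le K\le c_*N^{d/2}$, we have
$$
c\min\{1,\Theta(K,N)\}\le L^*(K,N)\le C\sqrt{\Theta(K,N)}.
$$
For any sequence $K_N$, we have $L^*(K_N,N)\to0$ if and only if $K_N/K^*(N)\to\infty$.

*Proof:* The lower bound is Theorem 1. If $K<3^d$, then $\Theta\ge c$ and the upper bound is trivial. Otherwise, apply Theorem 3 with the largest $\lambda$ satisfying $(2\lambda+1)^d\le K$. This changes $\Theta$ by at most a constant factor.

If $K_N/K^*(N)$ is bounded along a subsequence, the lower bound applies for large $N$ and $\Theta\ge c$ along it. If the ratio tends to infinity, apply the upper bound with $\min\{K_N,\lfloor c_*N^{d/2}\rfloor\}$ features and note that $L^*$ is nonincreasing in $K$. **Q.E.D.**

## VI. Exercising With a Tolerance

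The need for more features as $N$ grows comes from comparing $g$ and $\tilde Q_n$ exactly. The same fitted values give a good rule for arbitrarily large $N$ if the comparison is relaxed. Let $\tau_\eta$ be the first $n<N$ at which
$$
g(x_n)\ge\tilde Q_n(x_n)-\eta,
$$
and let $\tau_\eta=N$ if there is no such $n$.

*Theorem 4:* Use Fourier features with $K\le N^{d/2}$, and let $\eta=\lambda^{-1/2}$. For every $g\in\mathcal G$, we have
$$
L(\tau_\eta)\le CK^{-1/(2d)}.
$$

*Proof:* Let $\sigma=\min(\tau_\eta,p)$. Telescoping the exact value functions and using (4) and (15), we obtain
$$
L(\tau_\eta)\le E[(J_\sigma-g)(x_\sigma)]+\sum_{n<p}E[f_n(x_n);\,\tau_\eta>n]+C\lambda^{-2}. \tag{19}
$$
If $f_n(x_n)>0$ and $\tau_\eta>n$, then $\tilde Q_n>g+\eta>Q_n+\eta$ at $x_n$. By Theorem 2 and Chebyshev's inequality, this has probability at most $C(\lambda\eta)^{-2}$. Since $f_n\le\beta$, the sum in (19) is also at most $C(\lambda\eta)^{-2}$.

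For the first term, recall that $Q_n\le\alpha P\psi_{n+1}=\tilde Q_n-z_n$. If $\tau_\eta\le p$, it follows that $J_\sigma-g\le\eta+|z_\sigma|$ at $x_\sigma$. The event $\{\tau_\eta>p\}$ contributes at most $\int(J_p-g)\le C\lambda^{-2}$.

It remains to bound $z_\sigma$. Let $y_n=b_n-v_n$. By Lemma 2, $\sum_{n=1}^p\|y_n\|^2\le Ch$, and hence $\sum_{n=1}^p\|y_n\|\le C$. For $n<p$, equation (13) gives $z_n=\alpha P(z_{n+1}+y_{n+1})$. By Jensen's inequality, the process
$$
z_n^2(x_n)+\sum_{j=1}^n\left(2|z_jy_j|+y_j^2\right)(x_j),\qquad 0\le n\le p,
$$
is a submartingale. Optional stopping and (14) yield
$$
E[z_\sigma^2(x_\sigma)]\le\|z_p\|^2+\sum_{j=1}^p\left(2\|z_j\|\,\|y_j\|+\|y_j\|^2\right)\le C/\lambda.
$$
Altogether,
$$
L(\tau_\eta)\le\eta+C\lambda^{-1/2}+C(\lambda\eta)^{-2}\le C\lambda^{-1/2}.
$$
**Q.E.D.**

## VII. Conclusion

In a stationary Brownian model, we have determined how fast the number of features must grow for regression-based value iteration to yield a good greedy rule on all payoffs in $\mathcal G$. The required growth depends on the number of exercise dates in every dimension above one, and is polynomial from dimension three on. Neither a better fixed basis nor a single regression over time-state pairs can lower the threshold. A tolerance in the exercise decision removes the dependence on $N$.

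The threshold is sharp, but the rate beyond it is not settled, since our bounds on the loss are $\Theta$ and $\sqrt\Theta$. The lower bound does not cover features designed after seeing the payoff. We have also not treated nonstationary models, finite numbers of simulated paths, or the Longstaff–Schwartz algorithm.

## References

[1] L. C. Baird, "Reinforcement learning in continuous time: Advantage updating," in *Proc. IEEE Int. Conf. Neural Networks*, 1994.

[2] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, pp. 1–8, 1981.

[3] D. Belomestny, "Pricing Bermudan options by nonparametric regression: Optimal rates of convergence for lower estimates," *Finance Stoch.*, vol. 15, pp. 655–683, 2011.

[4] A. Bensoussan and J.-L. Lions, *Applications of Variational Inequalities in Stochastic Control*. Amsterdam: North-Holland, 1982.

[5] D. Cioranescu and F. Murat, "A strange term coming from nowhere," in *Topics in the Mathematical Modelling of Composite Materials*. Boston, MA: Birkhäuser, 1997.

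[6] D. Egloff, "Monte Carlo algorithms for optimal stopping and statistical learning," *Ann. Appl. Probab.*, vol. 15, pp. 1396–1432, 2005.

[7] R. S. Falk, "Error estimates for the approximation of a class of variational inequalities," *Math. Comp.*, vol. 28, pp. 963–971, 1974.

[8] P. Glasserman and B. Yu, "Number of paths versus number of basis functions in American option pricing," *Ann. Appl. Probab.*, vol. 14, pp. 2090–2119, 2004.

[9] F. A. Longstaff and E. S. Schwartz, "Valuing American options by simulation: A simple least-squares approach," *Rev. Financial Studies*, vol. 14, pp. 113–147, 2001.

[10] O. Mostovyi, "On the stability the least squares Monte Carlo," arXiv:1102.3218, 2011.

[11] J. Rauch and M. Taylor, "Potential and scattering theory on wildly perturbed domains," *J. Funct. Anal.*, vol. 18, pp. 27–59, 1975.

[12] H. S. Shapiro, "Majorant problems for Fourier coefficients," *Quart. J. Math.*, vol. 26, pp. 9–18, 1975.

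[13] F. Spitzer, "Electrostatic capacity, heat flow, and Brownian motion," *Z. Wahrsch. Verw. Gebiete*, vol. 3, pp. 110–121, 1964.

[14] L. Stentoft, "Value function approximation or stopping time approximation: A comparison of two recent numerical methods for American option pricing using simulation and regression," *J. Comput. Finance*, vol. 18, 2014.

[15] C. Tallec, L. Blier, and Y. Ollivier, "Making deep Q-learning methods robust to time discretization," in *Proc. Int. Conf. Machine Learning*, 2019.

[16] V. Tchakaloff, "Formules de cubatures mécaniques à coefficients non négatifs," *Bull. Sci. Math.*, vol. 81, pp. 123–134, 1957.

[17] J. N. Tsitsiklis and B. Van Roy, "Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 1840–1851, 1999.

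[18] ——, "Regression methods for pricing complex American-style options," *IEEE Trans. Neural Networks*, vol. 12, pp. 694–703, 2001.

[19] B. Van Roy, "On regression-based stopping times," *Discrete Event Dyn. Syst.*, vol. 20, pp. 307–324, 2010.

[20] D. Z. Zanger, "General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm," *Math. Oper. Res.*, vol. 45, pp. 923–946, 2020.
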